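\documentclass[hidelinks,onefignum,onetabnum]{siamart220329}
\usepackage{amsfonts,amssymb}
\newsiamremark{remark}{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Shadowing Theorem for Time-Varying First-Order Algorithms under Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that worst-case guarantees of first-order algorithms can be carried over to inexact oracles without knowing their proofs and without modifying the algorithms. The algorithms may have arbitrary memory, time-varying coefficients fixed in advance, and several gradient or proximal oracles. Under a necessary nondegeneracy condition, every disturbed run is the orthogonal projection of an undisturbed run that starts farther from the solution. We determine the extra distance for every such algorithm, up to a factor linear in the number of oracle calls. For gradient methods it has an explicit bound in terms of the cumulative step sizes. As a consequence, every method with rate $O(1/k^2)$, bounded iterates, and regularly growing cumulative steps retains its rate under nonincreasing error bounds with $\sum_k k\eps_k<\infty$. The resulting estimate is sharp in order for each such method. In contrast, an accelerated method that repeats its queries can be ruined by one exponentially small error.
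\end{abstract}

\section{Introduction}

Optimization algorithms are usually analyzed with exact gradients and then run with gradients that are rounded, outdated, or compressed. The customary remedy is to repeat the convergence proof with error terms, one algorithm at a time. Er, Trimpe, and Muehlebach \cite{ETM} proposed instead to deduce the disturbed guarantee from the nominal one. Their converse Lyapunov argument applies to Lipschitz dynamics that converge from every state and every starting time, provided that the overshoot disappears after a fixed number $K$ of steps. The resulting gain contains the $K$th power of the Lipschitz constant. It can therefore be exponentially large for methods with momentum or long steps. It is not available for methods whose only guarantee concerns the final iterate of a prescribed horizon.

This article obtains polynomial gains in these cases. We use the fact that the guarantee of an optimization algorithm holds for a whole class of problems in every dimension. The disturbances can then be attributed to the problem. Our main theorem constructs another problem in the class, in a larger space, whose undisturbed run projects exactly onto the disturbed run. We call this run a \emph{shadow}. The nominal guarantee applies to the shadow with its original rate and constant, and only the initial distance to the solution changes.

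For example, consider any method
\[
 x_k=x_0-\sum_{j<k}H_{kj}\nabla\ell(x_j)
\]
for convex $L$-smooth losses whose cumulative steps $t_k=L\sum_jH_{kj}$ increase strictly. Take any bound on the final loss, gradient norm, or distance in terms of $R=|x_0-x_*|$. It remains valid under gradient errors of size $\eps$ after the substitution
\begin{equation}\label{eq:intro}
 R\ \longmapsto\ R+\frac{10\eps}{L}\Big(1+\sum_{k=1}^N\frac{1+t_k}{t_k-t_{k-1}}\Big).
\end{equation}
Section~\ref{sec:app} develops the following three consequences.

\textbf{Application: Long Steps with Sparse Communication.} Long-step schedules accelerate gradient descent through steps that are far from contractive. Formula \eqref{eq:intro} shows that an inverse-polynomial communication threshold preserves their rate.

\textbf{Application: Small Gradients.} An order-optimal method for making the gradient small reaches $O(LR/N^2+\eps\log N)$ under adversarial errors. Its errors accumulate at most logarithmically.

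\textbf{Application: Numerically Designed Methods.} After a small random perturbation of its coefficients, any gradient method with polynomially bounded coefficients has a polynomial gain with high probability.

\subsection{Related Work}

The starting point is \cite{ETM}. A related use of input-to-state stability appears in \cite{FBS}. For particular accelerated methods, the effect of errors is well understood \cite{dAspremont,SLB,DGN,ACPR}. In particular, the condition $\sum_kk\eps_k<\infty$ for the accelerated proximal gradient method is due to Schmidt, Le Roux, and Bach \cite{SLB}. Performance estimation \cite{DT,THG} has produced inexact analyses of further families \cite{BTB,LT}, and integral quadratic constraints do so for given time-invariant methods \cite{LRP}. These works construct a proof for the method at hand. Theorem~\ref{thm:decay} derives a bound of the form in \cite{SLB} from nominal bounds and the cumulative steps alone.

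The closest general transfer result is that of Kerger, Molinaro, Jiang, and Basu \cite{KMJB}. It also covers adaptive algorithms, which ours does not. It modifies the algorithm by correcting the oracle answers, and it needs function values. In dimension $d$ it multiplies the smoothness constant by a factor of order $\sqrt{dN}$, which reduces the rate $N^{-2}$ to $\sqrt d\,N^{-3/2}$. Our result leaves the algorithm and its rate unchanged and does not depend on the dimension.

The proof uses interpolation and semidefinite duality as in \cite{DT,THG}, and the doubly hyperdominant multipliers of Willems and Brockett \cite{WB}. Factoring a multiplier into causal and anticausal parts in order to apply a passivity argument goes back to Zames and Falb \cite{ZF}. Kharitenko and Scherer \cite{KS} used duality and an increase of dimension to prove that such multipliers give an exact stability test for time-invariant systems. Shadowing is a classical idea in the numerical analysis of dynamical systems \cite{SH}. The new step is a bound on the pivots of \emph{every} valid multiplier of a time-varying method, obtained from pairs of nominal runs. This uniformity yields a single shadow that serves all guarantees at once.

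\textbf{Outline:} Section~\ref{sec:prelim} defines the algorithms and their shadows. Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:app} contains the applications and Section~\ref{sec:concl} concludes. Two longer proofs are in the appendices.

\section{Preliminaries and Problem Setup}\label{sec:prelim}

\subsection{Definitions}

All norms are Euclidean, and scalar matrices act on tuples of vectors by linear combination. We place the solution at the origin. An oracle is a map $T:\R^d\to\R^d$ with $T(0)=0$ of one of two types:
\begin{itemize}
\item \emph{gradient type}: $T=\nabla f$, where $f$ is convex and $1$-smooth with $f(0)=0$;
\item \emph{operator type}: $T$ is firmly nonexpansive.
\end{itemize}
After centering, proximal maps are of the first type and resolvents of maximal monotone operators are of the second.

A \emph{linear method} makes calls $k=0,\dots,N$ to finitely many oracles of prescribed types. Call $k$ goes to the oracle with index $\omega(k)$, and
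\begin{equation}\label{eq:method}
 y_k=(A\xi)_k-\sum_{j<k}W_{kj}s_j,\qquad u_k=T_{\omega(k)}(y_k),\qquad s_k=u_k+e_k .
\end{equation}
Here the initial state $\xi$ is a finite tuple of vectors, $y_k$ is the query, $u_k$ is the exact answer, and $e_k$ is the disturbance. The matrix $A$ and the strictly lower triangular matrix $W$ are arbitrary. An error in a query is also covered, since it changes the answer by at most its own size.

A \emph{run} is determined by a dimension, an initial state, oracles, and disturbances. It is \emph{nominal} if $e=0$. We write
\[
 p_k=y_k-u_k,\qquad v_k=f_{\omega(k)}(y_k)-\tfrac12|u_k|^2,
\]
and set $v_k=0$ for calls of operator type.

\begin{definition}\label{def:shadow}
A \emph{shadow} of a run in $\R^d$ is a nominal run of the same method in some $\R^d\times\R^{d'}$, marked by hats, such that
\[
 P\hat\xi=\xi,\qquad P\hat u_k=u_k+e_k,\qquad \hat v_k\ge v_k\qquad(0\le k\le N),
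\]
where $P$ is the projection onto $\R^d$. The \emph{gain} $\Gamma\in[0,\infty]$ is the infimum of the constants $G$ such that every run has a shadow with $|\hat\xi|\le|\xi|+G\max_k|e_k|$.
\end{definition}

Every vector that the algorithm computes is a linear combination of $\xi$ and the $s_k$. It is therefore the projection of the corresponding vector of the shadow. The following quantity, which involves only nominal runs, will determine the gain.

\begin{definition}\label{def:amb}
The \emph{ambiguity} $\alpha_k$ of call $k$ is the supremum of $|u_k-u_k'|$ over pairs of nominal runs with a common initial state $|\xi|\le1$ and with $u_j=u_j'$ for all $j<k$.
\end{definition}

Thus $\alpha_k$ measures how far the earlier answers leave the $k$th answer undetermined. A repeated query has ambiguity zero, and any one pair of runs gives a lower bound.

\subsection{Nominal Convergence of Gradient Methods}

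Let $0\le\mu<L$. Let $\ell$ be $L$-smooth and $\mu$-strongly convex with a minimizer $x_*$ and minimum $\ell_*$. A \emph{gradient method} with errors $w_j$ is
\begin{equation}\label{eq:grad}
 x_k=x_0-\sum_{j<k}H_{kj}\big(\nabla\ell(x_j)+w_j\big).
\end{equation}
It has the form \eqref{eq:method} with $\xi=x_0-x_*$, $y_k=x_k-x_*$, and
\[
 f(y)=\frac{\ell(x_*+y)-\ell_*-\frac\mu2|y|^2}{L-\mu},\qquad e_k=\frac{w_k}{L-\mu}.
\]
The matrices are $A=(I+\mu H)^{-1}\one$ and $W=(L-\mu)(I+\mu H)^{-1}H$. We write $R=|x_0-x_*|$.

\begin{assumption}\label{ass:nom}
One of the bounds
\[
 \ell(x_N)-\ell_*\le\rho LR^2,\qquad |\nabla\ell(x_N)|\le\rho LR,\qquad |x_N-x_*|\le\rho R
\]
holds for all nominal runs, in all dimensions.
\end{assumption}

Nothing is assumed about earlier iterates or other starting times. The \emph{clock} of the method is $t_k=(L-\mu)x_k$, where $x_k$ is its nominal run on the scalar function $\frac\mu2x^2-x$ from $x_0=0$. For $\mu=0$ this is $t_k=L\sum_jH_{kj}$. Put $\Delta_0=1$ and $\Delta_k=t_k-t_{k-1}$ for $k\ge1$. The clock is \emph{monotone} if all $\Delta_k>0$ and $\mu t_N\le L-\mu$.

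\begin{example}\label{ex:fgm}
For $\mu=0$, Nesterov's method is $z_0=x_0$,
\[
 z_{k+1}=x_k-\tfrac1L\nabla\ell(x_k),\qquad x_{k+1}=z_{k+1}+\beta_k(z_{k+1}-z_k),\qquad\beta_k=\tfrac{k}{k+3}.
\]
Its standard analysis gives $\ell(z_n)-\ell_*\le2LR^2/(n+1)^2$ and $|z_n-x_*|\le R$; see, e.g., \cite{SBC}. Its clock is $t_k=k(k+7)/8$, so $\Delta_k=(k+3)/4$ for $k\ge1$.
\end{example}

\section{Main Results}\label{sec:main}

The first two theorems are proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Consider any linear method. If all $\alpha_k>0$, then every run has a shadow with
\begin{equation}\label{eq:main}
 |\hat\xi|\le|\xi|+5\sum_{k=0}^N\frac{\bar e_k}{\alpha_k},\qquad
 \bar e_k=\max\{|e_j|: j\le k,\ \omega(j)=\omega(k)\}.
\end{equation}
In all cases, with $1/0=\infty$,
\begin{equation}\label{eq:two}
 2\max_{0\le k\le N}\frac1{\alpha_k}\ \le\ \Gamma\ \le\ 5\sum_{k=0}^N\frac1{\alpha_k}.
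\end{equation}
\end{theorem}

The lower bound is a cost that arises from a single error applied to an algorithm at rest. The upper bound says that these costs at most add, up to a constant, although the dynamics are nonlinear and nearby trajectories may separate exponentially fast.

\begin{theorem}\label{thm:grad}
Let a gradient method satisfy Assumption~\ref{ass:nom}. If $|w_k|\le\eps$ for all $k$, then the same bound holds with $R$ replaced by $R+\Gamma\eps/(L-\mu)$. Moreover:
\begin{enumerate}
\item[(a)] If the clock is monotone, then
\[
 \alpha_k\ge\frac{\Delta_k}{2(1+t_k)},\qquad \Gamma\le10\sum_{k=0}^N\frac{1+t_k}{\Delta_k}.
\]
\item[(b)] If $\mu=0$ and $\delta_k=\min_{j<k}|t_k-t_j|>0$ for $k\ge1$, then
\[
 \Gamma\le5+320B^4\sum_{k=1}^N\delta_k^{-3},\qquad B=\max\Big\{1,\ \max_k\sum_j|W_{kj}|\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The bounds in (a) also hold for methods with several oracles and $A=\one$. Each oracle then has its own clock, obtained by summing $W_{kj}$ over the earlier calls to that oracle, and each clock must increase strictly. The proof is the same, with the other oracles set to zero. For the accelerated proximal gradient method both clocks are that of Example~\ref{ex:fgm}. Hence $\Gamma=O(N^2)$ for gradient errors and proximal errors together.
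\end{remark}

\subsection{Extension to Vanishing Disturbances}

In \eqref{eq:main}, an early error is charged at every later call, because the method might return to an early query. If all iterates converge, the bound can be localized in time.

\begin{assumption}\label{ass:any}
The gradient method is defined for all $k\ge0$, with $\mu=0$. There are $\theta\in(0,2]$ and $c\ge1$ such that, for all $k$ and all nominal runs in all dimensions,
\[
 \frac1c\le\frac{\Delta_k}{(k+1)^{\theta-1}}\le c,\qquad
 \ell(x_k)-\ell_*\le\frac{cLR^2}{(k+1)^\theta},\qquad |x_k-x_*|\le cR .
\]
\end{assumption}

\begin{theorem}\label{thm:decay}
Let Assumption~\ref{ass:any} hold, and let $|w_k|\le\eps_k$ with $\eps_k$ nonincreasing. There is a constant $C$, depending only on $c$ and $\theta$, such that for every $N$,
\begin{equation}\label{eq:decay}
 \ell(x_N)-\ell_*\le\frac{cL}{(N+1)^\theta}\Big(R+\frac CL\sum_{k=0}^N(k+1)\eps_k\Big)^2 .
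\end{equation}
In particular, the nominal rate is retained whenever $\sum_kk\eps_k<\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:decay}.

\subsection{Sharpness}

\begin{proposition}\label{prop:lower}
Let $\mu=0$, and let a gradient method satisfy the first bound of Assumption~\ref{ass:nom} with $\rho\le1/8$. There is a run with $R=0$ and $|w_k|=\eps$ for which $\ell(x_N)-\ell_*\ge\eps^2/(64\rho L)$.
\end{proposition}

\begin{proof}
Take $\ell(x)=\lambda x^2/2$ with $\lambda=8\rho L$, $x_0=0$, and $w_k=-\eps$. This is the nominal run on $\lambda(x-b)^2/2$, where $b=\eps/\lambda$. The guarantee gives $|x_N-b|\le b/2$. Hence $\ell(x_N)\ge\lambda b^2/8$.
\end{proof}

For $\theta=2$ and constant $\eps_k=\eps$, the right side of \eqref{eq:decay} is of order $LR^2/N^2+\eps^2N^2/L$. By Proposition~\ref{prop:lower}, the second term is attained, up to a constant, by \emph{every} method that satisfies the assumption.

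Some condition on the queries is necessary even if one only wants to transfer the bound on the loss.

\begin{proposition}\label{prop:fragile}
Let $\mu=0$ and $L=1$. For each $n\in\{12,15,\dots\}$ there is a gradient method with $N=2n$ and coefficients $O(n^8)$ that has the following properties.
\begin{enumerate}
\item[(a)] All nominal runs satisfy $\ell(x_N)-\ell_*\le2R^2/(n+1)^2$.
\item[(b)] On quadratics, errors of size $\eps$ move $x_N$ by $O(n^8\eps)$.
\item[(c)] On some convex $1$-smooth loss, one error of size at most $(16/21)^{n/3-3}R$ causes $\ell(x_N)-\ell_*\ge R^2>0$.
\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:fragile}, uses the instability of Nesterov's method found by Attia and Koren \cite{AK}. Theorem~\ref{thm:grad}(b) gives a converse. With polynomially bounded coefficients, such behavior requires two clock values to be exponentially close.

\subsection{Relation to Input-to-State Stability and Interconnected Systems}

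For $\theta=2$, the square root of \eqref{eq:decay} reads
\[
 \sqrt{\ell(x_N)-\ell_*}\le\frac{\sqrt{cL}\,R}{N+1}+C\sqrt{\frac cL}\,\sum_{k=0}^N\frac{k+1}{N+1}\,\eps_k .
\]
This is an input-to-state estimate of the form sought in \cite{ETM}, in which each disturbance is discounted at the nominal rate. The constant does not depend on the Lipschitz constant of the update, and the overshoot need not disappear.

Our bounds hold for every disturbance sequence. They therefore also apply when a surrounding system generates the errors in response to the iterates.

\begin{corollary}\label{cor:gain}
Let Assumption~\ref{ass:nom} hold, and suppose that nominal runs satisfy $|x_k-x_*|\le cR$ for $k\le N$. Put $G=\frac5{L-\mu}\sum_k1/\alpha_k$. If
\[
 |w_k|\le\eps+\beta\max_{j\le k}|x_j-x_*|\qquad\text{and}\qquad c\beta G<1,
\]
then the bound of Assumption~\ref{ass:nom} holds with $R$ replaced by $(R+G\eps)/(1-c\beta G)$.
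\end{corollary}

\begin{proof}
Set $w_N=0$ and take the shadow from Theorem~\ref{thm:main}. Projection gives $|x_j-x_*|\le c|\hat\xi|$, so $|\hat\xi|\le R+G(\eps+c\beta|\hat\xi|)$. Solve for $|\hat\xi|$ and transfer the guarantee as in Theorem~\ref{thm:grad}.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:grad}}\label{sec:proof}

We first describe all possible proofs of nominal guarantees. Each one is then turned into a Lyapunov function whose sensitivity is controlled by the ambiguities. Finally, duality produces the shadow.

For calls $i,j$ to the same oracle, define
\[
 Q_{ij}=v_i-v_j-\ip{u_j}{p_i-p_j},\qquad Q_j=\ip{u_j}{p_j}-v_j .
\]
For an oracle $\nabla f$, expanding gives
\begin{equation}\label{eq:Q}
 Q_{ij}=f(y_i)-f(y_j)-\ip{u_j}{y_i-y_j}-\tfrac12|u_i-u_j|^2 .
\end{equation}
We use two interpolation facts. Finitely many triples $(u_j,p_j,v_j)$, with $y_j=p_j+u_j$, come from an oracle of gradient type if and only if all $v_j$, $Q_j$, and $Q_{ij}$ are nonnegative \cite{THG}. With $v=0$, they come from an oracle of operator type if and only if all $Q_j$ and $Q_{ij}+Q_{ji}$ are nonnegative. The second fact is Kirszbraun's extension theorem applied to $2T-I$.

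A \emph{multiplier} is a matrix $\Lambda$, indexed by the calls, with nonpositive off-diagonal entries and nonnegative row and column sums. We also require that $\Lambda_{ij}=0$ when $\omega(i)\ne\omega(j)$, and that blocks of operator type are symmetric. Write $\ip u{\Lambda p}=\sum_{i,j}\Lambda_{ij}\ip{u_i}{p_j}$. Direct expansion shows that
\begin{equation}\label{eq:id}
 \ip u{\Lambda p}-\sum_i(\Lambda^\top\one)_iv_i
 =\sum_{i\ne j}(-\Lambda_{ji})Q_{ij}+\sum_j(\Lambda\one)_jQ_j .
\end{equation}
The $u_k$ are exact answers even in a disturbed run. Hence every run and every multiplier satisfy
\begin{equation}\label{eq:pos}
 \ip u{\Lambda p}\ge\sum_i(\Lambda^\top\one)_iv_i\ge0 .
\end{equation}
We call a multiplier a \emph{certificate} if
\begin{equation}\label{eq:cert}
 \ip s{\Lambda q}\le|\xi|^2\quad\text{for all }\xi,s,\qquad\text{where } q=A\xi-(I+W)s .
\end{equation}
Here $s$ is arbitrary. Along a run we have $s=u+e$ and $q=p-e$.

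\begin{lemma}\label{lem:factor}
Every certificate can be written as $\Lambda=\sum_{k=0}^N\pi_kl_kr_k^\top$ with $\pi_k\ge0$, such that the following hold.
\begin{enumerate}
\item[(a)] The $k$th entry of each of $l_k,r_k$ is $1$. The other entries are nonpositive, have sum at least $-1$, and are supported on earlier calls to the oracle $\omega(k)$.
\item[(b)] Each partial sum $\Lambda^k=\sum_{j\le k}\pi_jl_jr_j^\top$ is a certificate.
\end{enumerate}
\end{lemma}

\begin{proof}
We eliminate the calls backward, starting from $\Lambda^N=\Lambda$. Let $\Lambda^k$ be a certificate supported on the calls $0,\dots,k$, and put $\pi_k=\Lambda^k_{kk}\ge0$. If $\pi_k=0$, then row $k$ and column $k$ vanish, and we let $l_k=r_k$ be the $k$th unit vector. Otherwise let $\pi_kl_k$ be column $k$ and let $\pi_kr_k^\top$ be row $k$. Property (a) follows from the definition of a multiplier.

The matrix $\Lambda^{k-1}=\Lambda^k-\pi_kl_kr_k^\top$ is supported on the calls $0,\dots,k-1$. On these indices its entries do not exceed those of $\Lambda^k$. For $i<k$, the $i$th row sum changes by $-\pi_kl_{ki}\,r_k^\top\one\ge0$, and the column sums behave in the same way. The block pattern and the symmetries are preserved. Thus $\Lambda^{k-1}$ is a multiplier.

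The quantity $\ip s{\Lambda^{k-1}q}$ does not depend on $s_k$. If we choose $s_k$ so that $l_k^\top s=0$, it equals $\ip s{\Lambda^kq}\le|\xi|^2$. Hence $\Lambda^{k-1}$ is a certificate.
\end{proof}

For a certificate and a run, define
\[
 S_k=|\xi|^2-\ip s{\Lambda^kq},\qquad V_k=\ip u{\Lambda^kp},\qquad E_k=S_k+V_k,
\]
with $\Lambda^{-1}=0$. Both $S_k$ and $V_k$ are nonnegative, by \eqref{eq:cert} and \eqref{eq:pos}. We have $E_{-1}=|\xi|^2$, and $E_k$ is constant along nominal runs.

\begin{lemma}\label{lem:energy}
For every certificate and every run,
\begin{equation}\label{eq:step}
 \sqrt{E_k}\le\sqrt{E_{k-1}}+(1+\sqrt2)\sqrt{\pi_k}\,\bar e_k,
 \qquad\text{and}\qquad \sqrt{\pi_k}\,\alpha_k\le2 .
\end{equation}
Along nominal runs, $\sqrt{\pi_k}\,|l_k^\top u|$ and $\sqrt{\pi_k}\,|r_k^\top p|$ are at most $2|\xi|$.
\end{lemma}

\begin{proof}
We may assume $\pi_k>0$. Put
\[
 a=\tfrac12\sqrt{\pi_k}\,(l_k^\top s+r_k^\top q),\qquad b=\tfrac12\sqrt{\pi_k}\,(l_k^\top s-r_k^\top q),
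\]
and define $a^\circ,b^\circ$ in the same way with $(u,p)$ in place of $(s,q)$. Then
\[
 S_k=S_{k-1}-|a|^2+|b|^2,\qquad V_k+|b^\circ|^2=V_{k-1}+|a^\circ|^2 .
\]
Changing $s_k$ by $\delta$ changes $q_k$ by $-\delta$. This leaves $a$ and $S_{k-1}$ unchanged and adds $\sqrt{\pi_k}\,\delta$ to $b$. Since $S_k\ge0$ for every choice of $s_k$, it follows that
\[
 F:=S_{k-1}-|a|^2\ge0 .
\]
Now $E_{k-1}=F+V_{k-1}+|a|^2$ and $E_k=F+V_k+|b|^2$. Two applications of the triangle inequality give
\begin{align*}
 \sqrt{E_k}&\le\sqrt{F+V_k+|b^\circ|^2}+|b-b^\circ|\\
 &=\sqrt{F+V_{k-1}+|a^\circ|^2}+|b-b^\circ|
 \le\sqrt{E_{k-1}}+|a-a^\circ|+|b-b^\circ| .
\end{align*}
By Lemma~\ref{lem:factor}(a), $l_k^\top e=e_k-e'$ and $r_k^\top e=e_k-e''$ with $|e'|,|e''|\le\bar e_k$. The parallelogram law yields
\[
 |a-a^\circ|+|b-b^\circ|
 \le\sqrt{\pi_k}\Big(|e_k|+\frac{|e'-e''|+|e'+e''|}2\Big)
 \le(1+\sqrt2)\sqrt{\pi_k}\,\bar e_k .
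\]
This proves the first inequality.

Along a nominal run, $E_{k-1}=E_k=|\xi|^2$, so $|a|,|b|\le|\xi|$. The last claim follows by considering $a\pm b$. For two runs as in Definition~\ref{def:amb}, the two values of $b$ differ by $\sqrt{\pi_k}(u_k-u_k')$. Hence $\sqrt{\pi_k}\,\alpha_k\le2$.
\end{proof}

\begin{lemma}\label{lem:dual}
Fix a run, and let $\bar E$ be the supremum of $E_N$ over all certificates. If $\bar E<\infty$, then the run has a shadow with $|\hat\xi|^2\le\bar E$.
\end{lemma}

\begin{proof}
We seek
\[
 \hat\xi=(\xi,\xi'),\qquad\hat u_k=(s_k,s_k'),\qquad\hat v_k=v_k+v_k',
\]
where $v_k'\ge0$, and $v'_k=0$ for calls of operator type. The nominal recursion prescribes $\hat p_k=(q_k,q_k')$ with $q'=A\xi'-(I+W)s'$. Since $\hat v\ge0$ automatically, these data define a shadow as soon as the remaining interpolation inequalities hold.

Denote the left sides of those inequalities by $I_\nu$. Each splits as
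\[
 I_\nu(\hat u,\hat p,\hat v)=I_\nu(s,q,v)+I_\nu(s',q',v'),
\]
and the last term is linear in $v'$ and the Gram matrix of $(\xi',s')$. Minimizing $|\xi'|^2$ subject to these inequalities is therefore a semidefinite program. Its dual maximizes $-\sum_\nu\lambda_\nu I_\nu(s,q,v)$ over $\lambda\ge0$ subject to
\[
 |\xi'|^2-\sum_\nu\lambda_\nu I_\nu(s',q',v')\ge0\qquad\text{for all admissible }\xi',s',v'.
\]
By \eqref{eq:id}, the weights $\lambda$ are the negated off-diagonal entries and the row sums of a matrix $\Lambda$. The dual constraint says that the column sums are nonnegative and that \eqref{eq:cert} holds. Thus the dual feasible points are exactly the certificates. By \eqref{eq:pos}, the dual objective satisfies
\[
 \sum_i(\Lambda^\top\one)_iv_i-\ip s{\Lambda q}\le\ip u{\Lambda p}-\ip s{\Lambda q}=E_N-|\xi|^2\le\bar E-|\xi|^2 .
\]

The dual is strictly feasible. Take $\Lambda=\operatorname{diag}(\delta^{2k+2})$ and substitute $s_k'=\delta^{-k-1}\tilde s_k$. The form $|\xi'|^2-\ip{s'}{\Lambda q'}$ becomes $|\xi'|^2+\sum_k|\tilde s_k|^2$ plus a form with coefficients $O(\delta)$. It is positive definite for small $\delta>0$, and the column sums are positive. Both properties persist when the remaining weights are given small positive values.

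By the conic duality theorem \cite{BN}, if the dual is strictly feasible and bounded, then the primal attains the same optimal value. An optimal solution gives the required shadow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Summing \eqref{eq:step} shows that every certificate satisfies
\[
 \sqrt{E_N}\le|\xi|+2(1+\sqrt2)\sum_k\bar e_k/\alpha_k .
\]
Lemma~\ref{lem:dual} now gives \eqref{eq:main} and the upper bound in \eqref{eq:two}.

For the lower bound, take $d=1$, $\xi=0$, zero oracles, and a single disturbance $e_k=1$. Any shadow has $P\hat\xi=0$, $P\hat u_j=0$ for $j<k$, and $P\hat u_k=1$. Conjugating its oracles by the reflection of the first coordinate gives a second nominal run. It has the same initial state and the same answers before call $k$, while the $k$th answers are at distance $2$. Both oracle classes are invariant under the rescaling $T\mapsto T(\lambda\,\cdot)/\lambda$. Hence $2\le\alpha_k|\hat\xi|$.
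\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Since $x_N$ does not depend on $w_N$, set $w_N=0$. A shadow is a nominal run on
\[
 \hat\ell=\tfrac\mu2|\cdot|^2+(L-\mu)\hat f,
\]
which belongs to the same class as $\ell$ and has minimum $0$ at the origin. We have $P\hat y_N=y_N$ and $P\hat u_N=u_N$. Together with $\hat v_N\ge v_N$, this gives $\hat f(\hat y_N)\ge f(y_N)$. Each of the three quantities in Assumption~\ref{ass:nom} is therefore at least as large for the shadow as for the given run. This proves the first claim.

For the remaining claims, normalize $L-\mu=1$ and take $d=1$, $\xi=1$. Every nondecreasing $1$-Lipschitz function with $T(0)=0$ is an oracle of gradient type. The oracles $T(y)=0$ and $T(y)=y$ show that $\alpha_0\ge1$. Let $k\ge1$.

(a) If $u_0=\dots=u_{k-1}=\gamma$, then linearity gives $y_j=1-(\mu+\gamma)t_j$ for $j\le k$. For $i\in\{k-1,k\}$, the choice $\gamma=\gamma_i:=(1-\mu t_i)/(1+t_i)\ge0$ makes these points decrease, with
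\[
 y_i=\gamma,\qquad y_{k-1}-y_k=\frac{(1+\mu)\Delta_k}{1+t_i}.
\]
Let $T$ be the projection onto $[0,\gamma]$, and put $\kappa=1-\mu t_k\ge0$. We compare $T$ with a second oracle that also equals $\gamma$ on $[y_{k-1},\infty)$.

For $i=k$, use $T(y-y_{k-1}+\gamma)$. The answers at $y_k$ differ by
\[
 \min\{\gamma,\ y_{k-1}-y_k\}\ge\frac{\min\{\kappa,\Delta_k\}}{1+t_k}.
\]
For $i=k-1$, use $\min\{y,\gamma\}$. The answers at $y_k$ differ by
\[
 (-y_k)_+=\frac{(\Delta_k-\kappa)_+}{1+t_{k-1}}.
\]
The two numerators sum to $\Delta_k$, so $\alpha_k\ge\Delta_k/(2(1+t_k))$.

(b) Put $\lambda=\delta_k/(8B^2)$. Since $\delta_k\le2B$, we have $\lambda B\le1/4$. For $T(y)=\lambda y$, induction on $j$ gives
\[
 |y_j-1|\le2\lambda B\le\tfrac12,\qquad|y_j-1+\lambda t_j|\le2\lambda^2B^2 .
\]
Thus $y_k$ is at distance at least $g=\lambda\delta_k/2\le1/4$ from all earlier queries and from the origin. The oracles $\lambda y\pm\lambda(g-|y-y_k|)_+$ have slopes in $[0,2\lambda]$ and agree with $T$ at those points. Hence $\alpha_k\ge2\lambda g=\delta_k^3/(64B^4)$.

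In both cases the bound on $\Gamma$ follows from \eqref{eq:two}.
\end{proof}

\section{Applications to Learning Algorithms}\label{sec:app}

Throughout this section $\mu=0$. Each example needs only a nominal guarantee and the clock.

\subsection{Example: Long Steps under Event-Based Communication}

Let $\ell$ be the average of the losses of several agents. In the spirit of \cite{ETM2}, each agent sends its gradient only when it differs by more than $\eps$ from the value last sent. The server then works with errors $|w_k|\le\eps$.

Suppose the server uses the silver step sizes of Altschuler and Parrilo \cite{AP}. The $k$th step is $\Delta_k/L$, where $\Delta_k=1+(1+\sqrt2)^{\nu(k)-1}$ and $\nu(k)$ is the exponent of $2$ in $k$. For $N=2^n-1$ and $\vartheta=\log_2(1+\sqrt2)$, they prove $\ell(x_N)-\ell_*\le LR^2/(2N^\vartheta)$. Here $\Delta_k\ge1$ and $1+t_N=(N+1)^\vartheta$. Theorem~\ref{thm:grad} gives
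\[
 \ell(x_N)-\ell_*\le\frac{L}{2N^\vartheta}\Big(R+\frac{10(N+1)^{1+\vartheta}\eps}L\Big)^2 .
\]
A threshold of order $LR/N^{1+\vartheta}$ therefore preserves the rate. More generally, every schedule with steps at least $1/L$ has $\Gamma\le10(N+1)(1+t_N)$.

\subsection{Example: Small Gradients from Inexact Gradients}

The optimal order $LR/N^2$ for the gradient norm is reached by following Nesterov's method with the method of Kim and Fessler \cite{KF}. We use the variant of Zhou, Tian, So, and Cheng \cite{ZTSC}. With $m_0=0$ and $k=0,\dots,n-1$, it reads
\begin{align*}
 m_{k+1}&=m_k+\frac{12\,\nabla\ell(\bar x_k)}{L(n-k+1)(n-k+2)(n-k+3)},\\
 \bar x_{k+1}&=\bar x_k-\frac1L\nabla\ell(\bar x_k)-\frac{(n-k)(n-k+1)(n-k+2)}6\,m_{k+1}.
\end{align*}
They prove $|\nabla\ell(\bar x_n)|^2\le12L(\ell(\bar x_0)-\ell_*)/((n+2)(n+3))$. Starting from the point $\bar x_0=z_n$ of Example~\ref{ex:fgm} gives $|\nabla\ell(\bar x_n)|\le5LR/(n+1)^2$.

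The clock of the combined method advances by $(k+3)/4$ in the first phase and by $1$ at the junction. A telescoping sum shows that the step from $\bar x_k$ to $\bar x_{k+1}$ advances it by
\[
 1+(n-k)\Big(1-\frac{(n-k+1)(n-k+2)}{(n+2)(n+3)}\Big)\in\Big[\frac{(n-k)(k+1)}{n+2},\ n+1\Big].
\]
All clock values are $O(n^2)$. The first phase contributes $O(n^2)$ to $\sum(1+t_k)/\Delta_k$, and the second contributes $O(n^2\log(n+1))$. Under arbitrary errors of size $\eps$, the unmodified method therefore satisfies
\[
 |\nabla\ell(\bar x_n)|\le\frac{5LR}{(n+1)^2}+O\big(\eps\log(n+1)\big).
\]
A term of order $\eps$ is unavoidable, since a constant error cannot be distinguished from a linear term in the loss.

\subsection{Example: Numerically Designed Methods}

A coefficient matrix found by numerical search need not have a monotone clock. Let $B$ be as in Theorem~\ref{thm:grad}(b), and add independent uniform variables on $[-\sigma,\sigma]$, with $\sigma\le1$, to $W_{10},\dots,W_{N0}$. For $j<k$, the probability that $|t_k-t_j|<\delta$ is at most $\delta/\sigma$. A union bound shows that, with probability at least $1-\eta$, all $\delta_k\ge\eta\sigma/N^2$. In that event,
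\[
 \Gamma\le5+\frac{320(B+1)^4N^7}{(\eta\sigma)^3}.
\]
The guarantee that is transferred is that of the perturbed method, which can be worse than that of the original. The behavior in Proposition~\ref{prop:fragile} is thus exceptional: a guarantee verified for generic coefficients of polynomial size tolerates inverse-polynomial errors.

\section{Conclusions}\label{sec:concl}

For a linear first-order method with positive ambiguities, disturbances can be exchanged for a larger initial distance on another problem of the same class. The ambiguities determine the price up to a factor linear in the horizon. For accelerated gradient methods with regular clocks, the resulting bounds have the optimal order.

The results have three limitations. The coefficients must be fixed in advance, and the nominal guarantee must hold in higher dimensions. A shadow serves all guarantees at once and can be conservative for a particular one: for gradient descent with step $1/L$, \eqref{eq:intro} adds a term of order $N^2\eps/L$, although order $N\eps/L$ suffices for the loss. Finally, random errors are covered pathwise, and we have not shown that zero-mean errors cancel.

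\appendix
\section{Analysis under Vanishing Disturbances}\label{app:decay}

We normalize $L=1$, so that $e_k=w_k$. The letter $C$ denotes constants that depend only on $c$ and $\theta$. Assumption~\ref{ass:any} and Theorem~\ref{thm:grad}(a) give
\begin{equation}\label{eq:clock}
 t_k+4\le C(k+1)^\theta,\qquad 1/\alpha_k\le C(k+1).
\end{equation}
Since $|u_k|^2\le2f(y_k)$ and $|p_k|\le|y_k|$, nominal runs satisfy
\begin{equation}\label{eq:size}
 |u_k|\le C(k+1)^{-\theta/2}|\xi|,\qquad|p_k|\le c|\xi| .
\end{equation}
The next lemma shows that a certificate couples distant calls only weakly.

\begin{lemma}\label{lem:far}
There is an integer $D\ge2$, depending only on $c$ and $\theta$, such that every certificate satisfies, for all $j$,
\[
 \sum_{k:\,k+1\ge D(j+1)}|\Lambda_{kj}|\le C(j+1)^\theta,\qquad
 \sum_{k:\,k+1\ge D(j+1)}|\Lambda_{jk}|\le C(j+1).
\]
\end{lemma}

\begin{proof}
We construct a nominal run in $\R^2$ that moves along a line and meets an oblique wall at call $j$. Put
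\[
 \gamma=\frac1{t_j+4},\qquad\zeta=\frac{\gamma\Delta_j}{\sqrt5}\le\frac1{\sqrt5},\qquad
 y^\circ=(1,7),\qquad\nu=\frac{(-2,1)}{\sqrt5}.
\]
Let $\chi(x)=\gamma x^2/2$ for $|x|\le1$ and $\chi(x)=\gamma(|x|-1/2)$ otherwise. Define $f=\varphi+h$, where
\[
 \varphi(y)=\chi(y^1)+\chi(y^2),\qquad h(y)=\tfrac14\big(\ip\nu{y-y^\circ}+\zeta\big)_+^2 .
\]
The function $h$ vanishes on the unit ball. Thus $f$ is convex and $1$-smooth, with minimum $0$ at the origin.

Start at $\xi=y^\circ+\gamma t_j(1,1)$, so that $|\xi|^2\le68$. By induction,
\[
 y_i=y^\circ+\gamma(t_j-t_i)(1,1)\qquad(i\le j).
\]
Indeed, for $i<j$ we have $\ip\nu{y_i-y^\circ}\le-\zeta$, and hence $u_i=\gamma(1,1)$. In particular, $y_j=y^\circ$ and $\nabla h(y_j)=\zeta\nu/2$.

By \eqref{eq:clock} and the nominal rate, we can choose $D$ so that $f(y_k)\le\gamma/8$ whenever $k+1\ge D(j+1)$. For these $k$ we have $|y_k|\le1/2$.

Write $B_g(x,y)=g(x)-g(y)-\ip{\nabla g(y)}{x-y}$. For the pair $y_j,y_k$ in either order, the first coordinate gives $B_\varphi\ge\gamma/8$. Since $\varphi$ is convex and $\gamma$-smooth with $\gamma\le1/4$, we also have, in either order,
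\[
 \tfrac12|u_j-u_k|^2\le|\nabla\varphi(y_j)-\nabla\varphi(y_k)|^2+\tfrac14\zeta^2\le\tfrac12B_\varphi+\tfrac14\zeta^2 .
\]
Finally,
\[
 B_h(y_j,y_k)=\tfrac14\zeta^2,\qquad B_h(y_k,y_j)\ge-\tfrac14\zeta^2+\tfrac12\zeta\big(\sqrt5-\tfrac12\big).
\]
By \eqref{eq:Q}, it follows that $Q_{jk}\ge\gamma/16$ and $Q_{kj}\ge\zeta/2$.

On this run, \eqref{eq:id} and \eqref{eq:cert} give
\[
 \sum_{k\ne j}\big(|\Lambda_{kj}|Q_{jk}+|\Lambda_{jk}|Q_{kj}\big)\le68 .
\]
Since $1/\gamma\le C(j+1)^\theta$ and $1/\zeta\le C(j+1)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Set $e_N=0$. The number $\bar E$ of Lemma~\ref{lem:dual} is finite by Lemma~\ref{lem:energy}. Fix a shadow with $|\hat\xi|^2\le\bar E$.

Let $\Lambda$ be a certificate. The matrix $\Lambda+\Lambda^\top$ is diagonally dominant, so $\ip e{\Lambda e}\ge0$. Regard $e_j$ as a vector in the space of the shadow. Since $s=P\hat u$ and $q=P\hat p$,
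\begin{equation}\label{eq:sens}
 E_N-|\xi|^2=\ip s{\Lambda e}-\ip e{\Lambda q}-\ip e{\Lambda e}\le\sum_j\eps_j|\psi_j(\Lambda)|,
\end{equation}
where $\psi_j(\Lambda)=(\Lambda^\top\hat u-\Lambda\hat p)_j$. Put $n_j=\min\{N,D(j+1)-1\}$. In the $j$th term we split $\Lambda$ into $\Lambda^{n_j}$ and the remainder.

\emph{Nearby calls.} We have
\[
 \psi_j(\Lambda^{n_j})=\sum_{k\le n_j}\pi_k\big(r_{kj}\,l_k^\top\hat u-l_{kj}\,r_k^\top\hat p\big).
\]
The inequality $k\le n_j$ implies $j\ge\lfloor k/D\rfloor$. The absolute entries of each of $l_k,r_k$ sum to at most $2$. Lemma~\ref{lem:energy} and \eqref{eq:clock} therefore give
\begin{equation}\label{eq:near}
 \sum_j\eps_j|\psi_j(\Lambda^{n_j})|\le16|\hat\xi|\sum_{k=0}^N\frac{\eps_{\lfloor k/D\rfloor}}{\alpha_k}\le C|\hat\xi|\sum_{j=0}^N(j+1)\eps_j .
\end{equation}

\emph{Distant calls.} Fix $j$ and let
\[
 M=\Lambda-\Lambda^{n_j}=\sum_{k>n_j}\pi_kl_kr_k^\top .
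\]
By Lemma~\ref{lem:factor}(a), $M_{ij}\ge0$ for $i\le n_j$. For $i>n_j$ we have $M_{ij}=\Lambda_{ij}\le0$. The sum of column $j$ is $\sum_{k>n_j}\pi_k(\one^\top l_k)r_{kj}\le0$. Its positive entries therefore have total size at most that of its negative entries. The same holds for row $j$, and Lemma~\ref{lem:far} gives
\[
 \sum_i|M_{ij}|\le C(j+1)^\theta,\qquad\sum_i|M_{ji}|\le C(j+1).
\]
By \eqref{eq:size}, the second bound yields $|(M\hat p)_j|\le C(j+1)|\hat\xi|$.

To bound $(M^\top\hat u)_j$, put $J=(j+1)^{\theta/2}/D$. If $i+1\le J$, then $j+1\ge D(i+1)$. Applying Lemma~\ref{lem:far} to row $i$ of the certificate $\Lambda^{n_j}$ gives
\[
 0\le M_{ij}\le|\Lambda^{n_j}_{ij}|\le C(i+1).
\]
We use this for $i+1\le J$ and the column bound for the other indices. With \eqref{eq:size},
\begin{align*}
 |(M^\top\hat u)_j|&\le C|\hat\xi|\Big(\sum_{i+1\le J}(i+1)^{1-\theta/2}+(j+1)^\theta J^{-\theta/2}\Big)\\
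 &\le C|\hat\xi|(j+1)^{\theta-\theta^2/4}\le C|\hat\xi|(j+1).
\end{align*}

Combining these bounds with \eqref{eq:sens} and \eqref{eq:near}, and taking the supremum over certificates, gives
\[
 \bar E\le|\xi|^2+C\sqrt{\bar E}\,\sum_{j=0}^N(j+1)\eps_j .
\]
Hence $|\hat\xi|\le\sqrt{\bar E}\le R+C\sum_j(j+1)\eps_j$. Applying the nominal rate to the shadow, as in Theorem~\ref{thm:grad}, proves \eqref{eq:decay}.
\end{proof}

\section{An Exponentially Fragile Accelerated Method}\label{app:fragile}

\begin{proof}[Proof of Proposition~\ref{prop:fragile}]
Run two copies of Example~\ref{ex:fgm} for $n$ steps from the same point. Below, $(x_k,z_k)$ and $(x_k',z_k')$ denote the iterates of the two copies. The final point of the combined method is
\[
 z_n+n^6(z_n'-z_n).
\]
The coefficients of each copy are nonnegative and have row sums $O(n^2)$. Without errors the copies coincide, which proves (a).

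On a quadratic, the displacement caused by the errors equals that of a run started at the minimizer. Each copy has gain $O(n^2)$ by Theorem~\ref{thm:grad}(a), and nominally $|z_n-x_*|\le R$. Thus $z_n$ and $z_n'$ move by $O(n^2\eps)$, which proves (b).

For (c), put $\eta=1/(4n)$ and prescribe gradients $g_k=1-\eta\kappa_k$ for $k<n$. Here $\kappa_k$ is twice the number of multiples of $3$ in $\{0,\dots,k-1\}$, plus one if $3\mid k$. Then $3/4\le g_k\le1$. The queries generated from $x_0=0$ decrease by at least $3/4$ in each step and satisfy $|x_k|\le t_k$.

Let $\ell'$ be the continuous function that equals $1$ on $[\eta,\infty)$ and has the following slopes. The slope is one on $[x_k-\eta,x_k+\eta]$ for each $k<n$ with $3\mid k$, and on $(-\infty,x_{n-1}-1]$. It is zero elsewhere. Then $\ell$ is convex and $1$-smooth, $\ell'(x_k)=g_k$, and $1\le R\le t_{n-1}+2\le n^2$.

Give the second copy one error $w$ at its call $k=8$. Write $\delta x_k=x_k'-x_k$ and $\delta z_k=z_k'-z_k$, so that $\delta z_9=-w$. As long as $|\delta x_k|\le\eta$, we have $\delta z_{k+1}=0$ if $3\mid k$, and $\delta z_{k+1}=\delta x_k$ otherwise. For $k\ge9$ with $3\mid k$, this linear recursion gives
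\[
 \delta z_{k+2}=-\beta_k\,\delta z_k,\qquad\delta z_{k+3}=-\beta_k(1+\beta_{k+1})\,\delta z_k,\qquad\beta_k(1+\beta_{k+1})\ge\tfrac{21}{16}.
\]
It also gives $|\delta x_k|\le2|\delta z_n|$ for all $k<n$.

Choose $w$ so that the linear recursion ends with $\delta z_n=\eta/2$. The recursion is then valid throughout, and $|w|\le(16/21)^{n/3-3}$. The final point is at least $n^5/8-n^2$. Since $\ell'=1$ on $[\eta,\infty)$, its loss exceeds $\ell_*$ by at least $n^5/8-n^2-1\ge n^4\ge R^2$.
\end{proof}

\end{document}
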